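\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Perc}{\mathsf{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glob}{\mathrm{glob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Global and Local Information on Arbitrary Graphs:\\
Labeled Synchronization and the Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of a graph carries one of $k$ labels, each edge gives a noisy reading
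of the difference of its two labels modulo $k$, and some labels are revealed. On
a tree this is the broadcast process that describes the labeled stochastic block
model locally. On general graphs the standard bound on recovery is a comparison
with bond percolation, which becomes arbitrarily loose as $k$ grows.

We show that recovery is governed by the ferromagnetic $k$-state Potts model.
Suppose that the noise is symmetric and that each single reading has likelihood
ratio at most two; an edge may be read any number of times. Then on every graph,
for every $k$ and every revealed set, the optimal accuracy at a node lies between
the Potts magnetizations at $1/6$ and at $6$ times the signal strength. Local
algorithms correspond to free boundary conditions, and global information to
wired ones.

We also bound the value of global information when a positive fraction of the
labels is revealed at random. On every graph, a local algorithm with $2k$
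independent readings per edge comes arbitrarily close to the accuracy of the best
global estimator with one, or exceeds it. On some trees, order $k/\log k$ readings
are necessary. For two clusters and arbitrary edge channels, $64$ readings give
the same guarantee in polynomial time, with no bound on the degrees.
\end{abstract}

\section{Introduction}

Kanade, Mossel and Schramm~\cite{KMS} studied the sparse stochastic block model
when a small random fraction of the cluster labels is given to the algorithm.
They compared two kinds of information about a node. \emph{Local} information
consists of the edges and revealed labels nearby. \emph{Global} information is
whatever the rest of the graph adds, and it is bounded by revealing every label
on the boundary of the neighborhood. They conjectured that for two clusters the
boundary adds nothing, and they asked what global information can do when the
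number of clusters $k$ is large.

Answers are known for special geometries. Yu and Polyanskiy~\cite{YP} proved the
two-cluster conjecture for regular and Galton--Watson trees. For large $k$,
reconstruction from the boundary of a tree is possible well below the
Kesten--Stigum bound~\cite{Sly}, while reconstruction from a sparse sample of it
is not~\cite{JM}. There is a similar gap in the block model
itself~\cite{DKMZ,BMNN}. El Alaoui and Montanari~\cite{EM} showed that local
algorithms are optimal on a wide class of amenable graphs, for almost every
density of revealed labels, and that they can fail on random regular graphs. In
this paper we make no assumption on the graph.

\subsection{The labeled synchronization model}

We use the model of~\cite{AMMSS,EM}, called $\Z_k$ synchronization. The labels
$\sigma_u$ are independent and uniform in $\Z_k$. Each edge $e=(u,w)$ reports an
element of $\Z_k$, and the true difference $\sigma_w-\sigma_u$ is $1+s_e$ times
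as likely to be reported as any other given value. We call
\[
x_e=\frac{s_e^2}{k+s_e}
\]
the \emph{strength} of the edge. On a tree with $1+s_e=a/b$, this is equivalent
to the broadcast process attached to the block model with edge probabilities
$a/n$ and $b/n$. For $k=2$ it is the censored block model. In that case we also
allow arbitrary edge channels, which covers two-cluster block models whose edge
probabilities vary from pair to pair.

\subsection{What percolation does not see}

The main tool available on general graphs is the information-percolation bound of
Abbe and Boix~\cite{AB} and of Polyanskiy and Wu~\cite{PW}. For $s_e\le1$ it
bounds the information about a node by the probability that the node is joined to
a revealed one, when each edge is open with probability of order $x_e$.

For large $k$ this misses the main phenomena. Along a path, information decays by
a factor of order $x_e/k$ per edge, not $x_e$. On trees of large degree and on
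complete graphs, recovery needs total strength of order $\log k$ per node, not of
order one~\cite{GP,PWBM}. Moreover, percolation cannot tell local from global
information, because a large open cluster almost always contains a revealed node.
This leads to two questions.

\begin{question}
On a given graph, what determines the accuracy of local and of global recovery,
uniformly in the number of clusters?
\end{question}

\begin{question}
Over all graphs, how much signal can global information be worth?
\end{question}

\subsection{Our results}

Our main result answers Question~1 up to absolute constants in the signal
strength, provided single readings are weak. Parallel edges are allowed, so the
total strength between two nodes is unrestricted.

\begin{theorem}[Informal version]
Suppose that $s_e\le1$ for all $e$. On every graph, for every $k$ and every set
$S$ of revealed nodes, the optimal accuracy at a node lies between its
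magnetizations in the ferromagnetic $k$-state Potts models with couplings $x_e/6$
and $6x_e$, in which the spins of $S$ are fixed to a common value.
\end{theorem}

The posterior distribution is a frustrated spin glass. The Potts model has no
disorder and is monotone in its couplings. Up to the constants, the theorem turns
local recovery into the Potts model with free boundary, and recovery with global
information into the Potts model with wired boundary
(Corollary~\ref{cor:freewired}). Facts about the ferromagnet then transfer
directly. For instance, if $s_e\le1$ and the total strength at each node is at
most $(\log k)/12$, information decays exponentially with distance on any graph.
On the square lattice the threshold is of order $\log k$
(Corollary~\ref{cor:logk}).

To answer Question~2 we measure signal by repetition. An algorithm has $\ell$
\emph{looks} if it receives $\ell$ independent readings of every edge.

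\begin{theorem}[Informal version]
Reveal each label with probability $p$. On every locally finite graph and for all
values of $s_e$, a local algorithm of radius $r$ with $2k$ looks is at least as
accurate as any global estimator with one look, up to an error $(1-p)^r$. On some
trees, for small $p$, order $k/\log k$ looks are necessary.
\end{theorem}

Thus for two clusters the conjecture of~\cite{KMS} holds on all graphs if the
local algorithm is given four looks. When degrees are large, a ball may be the
whole graph, and locality says nothing about running time. For two clusters a
further argument removes this problem.

\begin{theorem}[Informal version]
Let $k=2$ and fix $p,\epsilon>0$. On every finite graph and for arbitrary known
edge channels, a polynomial-time estimator with $64$ looks has mean squared error
at most $\epsilon$ above that of the Bayes-optimal estimator with one look.
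\end{theorem}

So once a fixed positive fraction of the labels is known, the gap between
statistical and computational limits for two clusters is at most an absolute
constant factor in the signal, whatever the graph.

The central step is the upper bound in Theorem~1. Like~\cite{AB,PW}, we replace
the edges one at a time by rarer and more informative ones. Their replacement
reveals the whole difference of labels. Ours reveals a noisy value of one random
Fourier character of it, which carries a bounded amount of information however
large $k$ is. The correlation inequalities of Ginibre~\cite{Gin} and of Messager,
Miracle-Sol\'e and Pfister~\cite{MMP} then lead to the Potts model.

The lower bound adds correlated noise to the data until the likelihood becomes a
perfect square. Its closest relatives are comparisons between noisy and erasure
channels for decoding a whole word of a linear code~\cite{HSS,Sharp}. Here we must
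estimate one label while most of the configuration may stay undetermined. A spin
glass with correlated disorder is mapped to a pure ferromagnet in~\cite{Nis}.

\subsection*{Open Problems}

We do not know whether one look suffices in Theorem~2 when $k=2$. For large $k$,
a factor $\log k$ separates its two parts, and we expect the lower bound to give
the right order.

Theorem~1 does not cover strong single readings, such as the regime $a/b\asymp k$
of~\cite[Theorem~1]{KMS}. A Potts model with randomly deleted edges seems the
natural comparison there. For $k\ge3$ we also do not treat the block model proper
on graphs with cycles, where an edge only reports on whether two labels are equal.

Finally, the exponent of the running time in Theorem~3 grows as $p\to0$. Is there
a polynomial-time algorithm, within a constant factor of the optimal signal on
every graph, that needs no revealed labels?

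\setcounter{theorem}{0}

\section{Model}

\subsection{Labeled Synchronization}

Let $G=(V,E)$ be a finite graph with oriented edges. Parallel edges are allowed
and loops are not. For $c\in\Z_k^V$ and $e=(u,w)$ write $\nabla_ec=c_w-c_u$. The
labeling $\sigma$ is uniform in $\Z_k^V$, where $k\ge2$. Given $\sigma$, the
readings $Y_e\sim W_e(\cdot\mid\nabla_e\sigma)$ are independent. The graph and the
channels $W_e$ are known. We call a channel \emph{admissible} if it is of one of
two kinds.
\begin{enumerate}
\item A \emph{symmetric} channel: $W(y\mid a)=(1+s\one\{y=a\})/(k+s)$ for
$y\in\Z_k$, where $s\ge0$.
\item A \emph{binary} channel: $k=2$, and $W(\cdot\mid0)$, $W(\cdot\mid1)$ are any
two distributions on a countable set whose supports intersect.
\end{enumerate}
In both cases the Bhattacharyya coefficient
$Z=\sum_y\sqrt{W(y\mid a)W(y\mid a')}$ is positive, and is the same for all
$a\ne a'$. Taking $\ell$ looks means replacing each edge by $\ell$ parallel copies.

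As an example of the second kind, let $G$ be complete, and let $Y_e$ be Poisson
with mean $a_e$ if the two labels agree and $b_e$ otherwise. This is a block model
with arbitrary rates, and $\ell$ looks amount to multiplying all rates by $\ell$.

\noindent{\bf Accuracy}: For $v\in V$ and $S\subseteq V$, let
$\pi_i=\Pr[\sigma_v=i\mid Y,\sigma_S]$ and define
\[
\A_G(v\mid S)=\frac{k\,\E\sum_i\pi_i^2-1}{k-1}\in[0,1].
\]
A label drawn from the posterior is correct with probability
$\frac1k+(1-\frac1k)\A$. By Cauchy--Schwarz, no estimator is correct with
probability above $\frac1k+(1-\frac1k)\sqrt{\A}$. For two labels written as
$\pm1$, the minimum mean squared error is $1-\A$. By Jensen's inequality, more
data can only increase $\A$.

\noindent{\bf Local and global information}: Now let $G$ be locally finite. Let
$G_r$ be the subgraph induced by the nodes within distance $r$ of $v$, and let
$\partial G_r$ be the set of nodes at distance exactly $r$. Put each node in $R$
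independently with probability $p$, and let $R_r$ be the part of $R$ in $G_r$. Set
\[
\A^{\loc}_r=\E_R\,\A_{G_r}(v\mid R_r),\qquad
\A^{\glob}_r=\E_R\,\A_{G_r}(v\mid R_r\cup\partial G_r).
\]
The first is the accuracy of the best algorithm of radius $r$. The second bounds
the accuracy of every estimator that uses all readings and revealed labels of $G$,
since the labels on $\partial G_r$ screen $v$ from the data outside $G_r$. We
write $\A^{\loc}_r(\ell)$ for the local accuracy with $\ell$ looks.

\subsection{The Potts Model and Percolation}

Let $\C=\{c\in\Z_k^V: c_S=0\}$. The Potts model with couplings $\beta_e\ge0$ is
the probability measure on $\C$ given by
\[
\mu_\beta(c)\propto\exp\Big(\sum_e\beta_e\one\{\nabla_ec=0\}\Big),
\qquad\text{with magnetization}\qquad
\M_\beta(v\mid S)=\frac{k\,\mu_\beta(c_v=0)-1}{k-1}.
\]
Couplings of parallel edges add. Let $\Perc_q(v\leftrightarrow S)$ be the
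probability that an open path joins $v$ to $S$ when the edges are open
independently with probabilities $q_e$.

The magnetization is the probability that $v$ is joined to $S$ in the
random-cluster model with $S$ wired. That model dominates independent percolation
with the parameters $t_e$ below~\cite[Chapters~1 and~3]{Gri}. Hence
\begin{equation}\label{eq:fortuin}
\M_\beta(v\mid S)\ge\Perc_t(v\leftrightarrow S),\qquad\text{where}\quad
\frac{t_e}{1-t_e}=\frac{e^{\beta_e}-1}{k}.
\end{equation}

\subsection{Comparing Channels}

Let $W$ be any channel with input in $\Z_k$. Let $T$ have law $\nu$ on $\Z_k$, let
$Y\sim W(\cdot\mid T)$, and let $g$ be a real function with $\E g(T)=0$. Define
\[
\Gamma_W(\nu,g)=\E\big[\E[g(T)\mid Y]^2\big].
\]
The next lemma is the replacement principle behind~\cite{AB,PW}.

\begin{lemma}\label{lem:replace}
Suppose that $\Gamma_W(\nu,g)\le\Gamma_{W'}(\nu,g)$ for all $\nu$ and $g$. Then
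replacing $W$ by $W'$ on one edge does not decrease $\A_G(v\mid S)$, whatever the
channels on the other edges.
\end{lemma}
\begin{proof}
Let $e$ be the edge and $T=\nabla_e\sigma$. Let $\mathcal D$ consist of $\sigma_S$
and the other readings. Fix $i$ and put $\xi=\one\{\sigma_v=i\}$. Let $\nu$ be the
law of $T$ given $\mathcal D$, and let
$g(a)=\E[\xi\mid\mathcal D,T=a]-\E[\xi\mid\mathcal D]$. Given $T$, the reading
$Y_e$ is independent of $(\xi,\mathcal D)$. Therefore
\[
\E\big[\E[\xi\mid\mathcal D,Y_e]^2\big]
=\E\big[\E[\xi\mid\mathcal D]^2\big]+\E\,\Gamma_W(\nu,g).
\]
Neither $\nu$ nor $g$ depends on $W$. Sum over $i$.
\end{proof}

We will use the information-percolation bound in the following form. A proof is
included in Appendix~\ref{app}.

\begin{lemma}[\cite{AB,PW,OP}]\label{lem:perc}
For admissible channels, $\A_G(v\mid S)\le\Perc_q(v\leftrightarrow S)$ with
$q_e=1-Z_e^2$.
\end{lemma}

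\section{Recovery when the Potts model is ordered}

We begin with the lower bound, which needs no restriction on the noise level.

\begin{proposition}\label{prop:lower}
For admissible channels, $\A_G(v\mid S)\ge\M_\beta(v\mid S)$ with
$\beta_e=-\log Z_e$.
\end{proposition}

The idea is to discard information in a carefully correlated way. We sample a
Potts configuration and blur the readings along its domain walls. The likelihood
of each value of $\sigma_v$ then becomes the square of an explicit sum, and the
inner products of these sums are Potts partition functions. The first lemma
describes the blurring.

\begin{lemma}\label{lem:blur}
Let $W$ be admissible and let $b\in\Z_k\setminus\{0\}$. There is a randomized map,
not depending on $a$, that turns a sample of $W(\cdot\mid a)$ into a sample of
$\sqrt{W(\cdot\mid a)W(\cdot\mid a+b)}/Z$, for every $a$.
\end{lemma}
\begin{proof}
For a binary channel the target does not depend on $a$, so we draw a fresh sample.
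The same applies to a symmetric channel with $s=0$. For $s>0$ put
$\delta=\sqrt{1+s}-1$, so that $s=2\delta+\delta^2$. Then
\begin{equation}\label{eq:Z}
\sqrt{W(y\mid a)W(y\mid a+b)}=\frac{1+\delta\one\{y\in\{a,a+b\}\}}{k+s},
\qquad Z=\frac{k+2\delta}{k+s}.
\end{equation}
The target is thus uniform on $\{a,a+b\}$ with probability
$\lambda'=2\delta/(k+2\delta)$, and uniform on $\Z_k$ otherwise. The given sample
equals $a$ with probability $\lambda=s/(k+s)\ge\lambda'$, and is uniform on $\Z_k$
otherwise. Add to it an independent variable that is uniform on $\{0,b\}$ with
probability $\lambda'/\lambda$, and uniform on $\Z_k$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $v\notin S$. Condition on $\sigma_S$, so that $\sigma$ is uniform on
a coset of $\C$. The set $\Sigma_i$ of elements of this coset with $\sigma_v=i$ is
a coset of $\C_0=\{c\in\C:c_v=0\}$. Let $P_\sigma$ be the law of $Y$ given
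$\sigma$, and put
\[
z(c)=\prod_{e:\,\nabla_ec\ne0}Z_e=\sum_y\sqrt{P_\sigma(y)P_{\sigma+c}(y)}.
\]
On $\C$ the function $z$ is proportional to $\mu_\beta$. We write $z(\C)$ and
$z(\C_0)$ for its sums over these sets.

Independently of the data, draw $c\in\C_0$ with probability $z(c)/z(\C_0)$. On each
edge with $\nabla_ec\ne0$, apply Lemma~\ref{lem:blur} to $Y_e$ with $b=\nabla_ec$.
Call the result $Y'$, and forget $c$. Given $\sigma$ and $c$, the law of $Y'$ is
$\sqrt{P_\sigma P_{\sigma+c}}/z(c)$. Averaging over $\sigma\in\Sigma_i$ and $c$
gives
\[
\Pr[Y'=y\mid\sigma_v=i]=\frac{\Phi_i(y)^2}{N},\qquad
\Phi_i=\sum_{\sigma\in\Sigma_i}\sqrt{P_\sigma},\qquad N=|\C_0|\,z(\C_0).
\]
So the posterior given $Y'$ is $\pi'_i=\Phi_i^2/\sum_j\Phi_j^2$, and
\[
\E\Big(\sum_i\sqrt{\pi_i'}\Big)^2
=\frac1{kN}\sum_y\Big(\sum_i\Phi_i(y)\Big)^2
=\frac{|\C|\,z(\C)}{kN}=\frac1{\mu_\beta(c_v=0)}.
\]
H\"older's inequality gives
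$1\le(\sum_i\pi_i'^2)^{1/3}(\sum_i\sqrt{\pi'_i})^{2/3}$. With Jensen's inequality
this yields
\[
\E\sum_i\pi_i'^2\ \ge\ \E\Big(\sum_i\sqrt{\pi_i'}\Big)^{-2}\ \ge\ \mu_\beta(c_v=0).
\]
Since $Y'$ was computed from $Y$ and independent randomness, the same bound holds
for the posterior given $Y$.
\end{proof}

\section{Upper bounds from the Potts model}

\begin{theorem}\label{thm:potts}
Let $k\ge2$ and let $G$ be a finite graph whose channels are symmetric, with
$0\le s_e\le1$. Put $x_e=s_e^2/(k+s_e)$. Then for every $v\in V$ and
$S\subseteq V$,
\[
\M_{x/6}(v\mid S)\ \le\ \A_G(v\mid S)\ \le\ \M_{6x}(v\mid S).
\]
\end{theorem}

We first describe the proof of the upper bound. A frustrated model is always less
ordered than the ferromagnet obtained by removing its frustration. Applied
directly, this gives couplings $\log(1+s_e)$, which exceed $x_e$ by a factor of
order $k/s_e$. The loss comes from treating every reading as correct. We therefore
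first concentrate the signal into rare readings, each of which is fairly reliable
about one character. Removing the frustration then costs only a constant factor.
What remains is a ferromagnet with a random character on each edge, and we compare
it with the Potts model one edge at a time.

The proof needs two classical inequalities. A character of $\C$ is a homomorphism
from $\C$ to the unit circle. Given characters $\chi_i$, numbers $J_i\ge0$ and
complex numbers $\alpha_i$ of modulus one, let $\av{\cdot}_\alpha$ denote
expectation under the probability measure on $\C$ proportional to
$\exp(\sum_iJ_i\re(\alpha_i\chi_i(c)))$. When all $\alpha_i=1$ we call the measure
\emph{ferromagnetic} and write $\av{\cdot}$.

\begin{lemma}[\cite{Gin,MMP}]\label{lem:ginibre}
For all characters $\chi,\chi'$ of $\C$:
\begin{enumerate}
\item[(a)] $|\av{\chi}_\alpha|\le\av{\re\chi}$, and in particular
$\av{\re\chi}\ge0$;
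\item[(b)] $\av{\re\chi\,\re\chi'}\ge\av{\re\chi}\av{\re\chi'}$, so
$\av{\re\chi}$ is nondecreasing in each $J_i$.
\end{enumerate}
\end{lemma}

The short proof is recalled in Appendix~\ref{app}. Below, $\psi$ ranges over the
$k$ characters of $\Z_k$. Since $\one\{a=0\}=\frac1k\sum_\psi\re\psi(a)$, Potts
couplings are ferromagnetic. The magnetization is the expectation of
\[
F(c)=\frac{k\one\{c_v=0\}-1}{k-1}=\frac1{k-1}\sum_{\psi\ne1}\re\psi(c_v).
\]

\subsection{Reading one character}

Let $I_j=\sum_{n\ge0}1/(n!\,(n+j)!)$ be the modified Bessel function of order $j$
at the point $2$, and put $\gamma_j=I_{|j|}/I_0\in(0,1]$. With respect to the
uniform probability measure on the unit circle,
\[
f(\zeta)=\frac{e^{2\re\zeta}}{I_0}=\sum_{j\in\Z}\gamma_j\zeta^j
\]
is a probability density. The series gives $I_0<2.3$, $I_1>1.58$, and
$I_{j-1}-I_{j+1}=jI_j$ for $j\ge1$. Hence
\begin{equation}\label{eq:bessel}
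\gamma_1\ge\tfrac23,\qquad \gamma_2=1-\gamma_1\le\tfrac13,\qquad
\sum_{j\in\Z}|j|\gamma_j=2(1+\gamma_1)\le4.
\end{equation}

The \emph{character channel} with rate $\rho$ acts on an input $a\in\Z_k$ as
follows. With probability $1-\rho$ it outputs nothing. Otherwise it outputs a
uniformly random character $\psi$, together with a point $\zeta$ of the circle
drawn from the density $f(\psi(a)\bar\zeta)$.

\begin{lemma}\label{lem:sparse}
Let $W$ be a symmetric channel of strength $x\le1/3$, and let $W'$ be the
character channel with rate $\rho=3x/2$. Then $\Gamma_W\le\Gamma_{W'}$.
\end{lemma}
\begin{proof}
Fix $\nu$ and $g$ with $\sum_a\nu_ag(a)=0$, and put $G_\psi=\E[g(T)\psi(T)]$. By
direct calculation and Parseval's identity,
\[
\Gamma_W(\nu,g)=\sum_y\frac{(s\nu_yg(y))^2}{(k+s)(1+s\nu_y)}
\le x\sum_y(\nu_yg(y))^2=\frac xk\sum_\psi|G_\psi|^2.
\]
Now condition on $W'$ producing the character $\psi$, an event independent of $T$.
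We have $\E[\zeta^j\mid T]=\gamma_j\psi(T)^j$. Choose $\alpha$ of modulus one with
$\alpha G_\psi=|G_\psi|$, and let $U=\re(\alpha\zeta)$. Then
\[
\E[g(T)U]=\gamma_1|G_\psi|,\qquad
\E U^2=\tfrac12\big(1+\re\E[\alpha^2\zeta^2]\big)\le\tfrac12(1+\gamma_2).
\]
By Cauchy--Schwarz and~\eqref{eq:bessel},
\[
\E\big[\E[g(T)\mid\zeta]^2\big]\ge\frac{2\gamma_1^2}{1+\gamma_2}|G_\psi|^2
\ge\tfrac23|G_\psi|^2.
\]
Averaging over $\psi$ gives
$\Gamma_{W'}(\nu,g)\ge\frac{2\rho}{3k}\sum_\psi|G_\psi|^2$, and $2\rho/3=x$.
\end{proof}

\subsection{Averaging over the character}

Let the \emph{random weight} with rate $\rho$ be the function $w$ on $\Z_k$ that
equals $1$ with probability $1-\rho$, and otherwise equals $f\circ\psi$ for a
uniformly random character $\psi$. The next lemma shows that a Potts coupling is
at least as effective, in any ferromagnetic environment.

\begin{lemma}\label{lem:average}
Let $\av{\cdot}$ be ferromagnetic, let $e$ be an edge, and put $T=\nabla_ec$. Let
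$w$ be the random weight with rate $\rho\le1/2$. Then
\[
\E_w\frac{\av{F\,w(T)}}{\av{w(T)}}\ \le\
\frac{\av{F\,e^{4\rho\one\{T=0\}}}}{\av{e^{4\rho\one\{T=0\}}}}.
\]
\end{lemma}
\begin{proof}
Covariances are taken under $\av{\cdot}$. Put
\[
\theta=\av{\one\{T=0\}}>0,\qquad
\Delta=\av{F\mid T=0}-\av F=\frac{\Cov(F,\one\{T=0\})}{\theta}.
\]
By Lemma~\ref{lem:ginibre}(b) the numbers $K_\psi=\Cov(F,\re\psi(T))$ are
nonnegative, and their average over $\psi$ is $\theta\Delta$. Inserting the weight
$f(\psi(T))$ raises the expectation of $F$ by
\[
\Delta_\psi=\frac{\Cov(F,f(\psi(T)))}{\av{f(\psi(T))}}.
\]
We bound this in two ways.

First, $\Delta_\psi\le\Delta$. Indeed, adding a further Potts coupling on $e$ can
only raise the expectation of $F$. As this coupling tends to infinity, the measure
converges to $\av{\,\cdot\mid T=0}$.

Second, $f(\psi(T))=\sum_j\gamma_j\re\psi^j(T)$. Its expectation is at least
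$\gamma_0=1$ by Lemma~\ref{lem:ginibre}(a), so
$\Delta_\psi\le\sum_{j\ne0}\gamma_jK_{\psi^j}$. The characters of $\Z_k$ form a
cyclic group, so for $j\ne0$ the map $\psi\mapsto\psi^j$ is at most $|j|$-to-one.
By~\eqref{eq:bessel},
\[
\frac1k\sum_\psi\Delta_\psi\le\sum_{j\ne0}|j|\gamma_j\,\theta\Delta\le4\theta\Delta.
\]
Together, the two bounds show that the left side of the lemma is at most
$\av F+\rho m\Delta$, where $m=\min(1,4\theta)$.

The right side equals $\av F+\frac{h\theta}{1+h\theta}\Delta$, where
$h=e^{4\rho}-1$. On $[0,1/2]$ the derivative of $\log\frac{1+3\rho}{1-\rho}$ is
$4/(1+2\rho-3\rho^2)\le4$. Hence $h\ge4\rho/(1-\rho)$, and
\[
h\theta\ge\frac{\rho m}{1-\rho}\ge\frac{\rho m}{1-\rho m}.
\]
This gives $\frac{h\theta}{1+h\theta}\ge\rho m$. Since $\Delta\ge0$, the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potts}]
By~\eqref{eq:Z} and $s_e\le1$,
\[
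-\log Z_e\ge1-Z_e=\frac{x_e}{(1+\sqrt{1+s_e})^2}\ge\frac{x_e}6.
\]
The lower bound follows from Proposition~\ref{prop:lower} and monotonicity in the
couplings.

For the upper bound, note that $x_e\le1/3$. By Lemmas~\ref{lem:replace}
and~\ref{lem:sparse}, we may replace each channel by the character channel with
rate $\rho_e=3x_e/2\le1/2$. Let $\sigma^0$ equal $\sigma$ on $S$ and $0$
elsewhere, and write $\sigma=\sigma^0+c$ with $c\in\C$. Given $\sigma_S$ and the
new readings, the posterior of $c$ is proportional to
\[
\prod_ef\big(\alpha_e\,\psi_e(\nabla_ec)\big),\qquad
\alpha_e=\psi_e(\nabla_e\sigma^0)\,\bar\zeta_e,
\]
where the product is over the edges that produced an output. This is a measure
$\av{\cdot}_\alpha$ as in Lemma~\ref{lem:ginibre}. Parseval's identity, the bound
$|\av{\psi(c_v)}_\alpha|\le1$ and part~(a) of that lemma give
\[
\A_G(v\mid S)\le\E\,\frac1{k-1}\sum_{\psi\ne1}|\av{\psi(c_v)}_\alpha|^2\le\E\av F.
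\]
The last expectation is for the ferromagnet with independent random weights of
rates $\rho_e$ on the edges. Replace these weights, one edge at a time, by Potts
couplings $4\rho_e=6x_e$. At each step the weights on the other edges define a
ferromagnetic measure, so Lemma~\ref{lem:average} applies conditionally on them,
and $\E\av F$ does not decrease. At the end it equals $\M_{6x}(v\mid S)$.
\end{proof}

\subsection{Consequences}

Let $\M^{\rm free}_{\beta,r}$ and $\M^{\rm wired}_{\beta,r}$ be the magnetizations
of $v$ in $G_r$, averaged over $R$, when the fixed set is $R_r$ and
$R_r\cup\partial G_r$ respectively. Averaging Theorem~\ref{thm:potts} over $R$
gives the answer to Question~1.

\begin{corollary}\label{cor:freewired}
On every locally finite graph with symmetric channels and $s_e\le1$, for all $k$,
$p$ and $r$,
\[
\M^{\rm free}_{x/6,r}\le\A^{\loc}_r\le\M^{\rm free}_{6x,r},\qquad
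\M^{\rm wired}_{x/6,r}\le\A^{\glob}_r\le\M^{\rm wired}_{6x,r}.
\]
\end{corollary}

Taking $S$ to be a single node covers the unlabeled problem of estimating the
difference of two labels. The next corollary recovers the factor $\log k$ that
percolation misses.

\begin{corollary}\label{cor:logk}
Suppose that the channels are symmetric with $s_e\le1$.
\begin{enumerate}
\item[(a)] If the strengths of the edges at each node of a finite graph sum to at
most $(\log k)/12$, then $\A_G(v\mid S)\le e^{-\mathrm{dist}(v,S)}$.
\item[(b)] Replace each edge of the square lattice by finitely many parallel edges
of total strength $X$. As $r\to\infty$, the accuracy
$\A_{G_r}(v\mid\partial G_r)$ tends to zero if $X<\frac16\log(1+\sqrt k)$, and
stays bounded away from zero if $X>6\log(1+\sqrt k)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) In the Potts model with couplings $6x$, the total coupling at each node is at
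most $B=\frac12\log k$. Fix a node $u\notin S$ and the spins of its neighbors. Let
$w$ be a neighbor, joined to $u$ with total coupling $b$, and let $\nu$ be the
conditional law of $c_u$ with this coupling removed. If $c_w=a$, the true
conditional law is a mixture of $\nu$ and the point mass at $a$. The point mass
has weight at most $(e^b-1)\nu_a\le(e^b-1)e^{B-b}/k\le be^B/k$. So changing $c_w$
moves the law of $c_u$ by at most $be^B/k$ in total variation. These influences
sum to at most $Be^B/k=(\log k)/(2\sqrt k)\le1/e$.

Run the Glauber dynamics with $S$ fixed to $0$ and with $S$ fixed to $1$, coupling
each update optimally. This is Dobrushin's argument. Under a stationary law of the
pair, the probability of disagreement at $u\notin S$ is at most $1/e$ times the
largest such probability among its neighbors. At $v$ it is therefore at most
$e^{-\mathrm{dist}(v,S)}$. The magnetization is the difference between the
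probabilities of $c_v=0$ in the two models, so it obeys the same bound.

(b) Beffara and Duminil-Copin~\cite{BD} proved that on the square lattice the
limiting magnetization with wired boundary is zero for $\beta<\log(1+\sqrt k)$ and
positive for $\beta>\log(1+\sqrt k)$. Apply Theorem~\ref{thm:potts}.
\end{proof}

\section{The value of global information}

\begin{theorem}\label{thm:local}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] On every locally finite graph with admissible channels, for all $v$,
$p$ and $r$,
\[
\A^{\loc}_r(2k)\ge\A^{\glob}_r-(1-p)^r.
\]
\item[(b)] Let $v$ be the root of the tree in which each node has
$d=\lceil16(k+1)\log(k+1)\rceil$ children, with symmetric channels and $s_e=1$.
Then $\A^{\glob}_r\ge1/2$ for all $p$ and $r$. On the other hand,
$\A^{\loc}_r(\ell)\le2p$ for all $r$, whenever $p\le1/k$ and
$\ell\le k/(1000\log(k+1))$.
\end{enumerate}
\end{theorem}

Part~(a) passes through percolation, where local and global information agree.
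Part~(b) is a quantitative form of the known gap on trees~\cite{Sly,JM,EM}. With
Theorem~\ref{thm:potts} it reduces to a scalar recursion.

\begin{proof}
(a) With $2k$ looks, the copies of $e$ have total coupling $-2k\log Z_e$ in
Proposition~\ref{prop:lower}. The corresponding parameter in~\eqref{eq:fortuin}
satisfies
\[
\frac{t_e}{1-t_e}=\frac{Z_e^{-2k}-1}{k}\ge Z_e^{-2}-1,
\]
so $t_e\ge q_e=1-Z_e^2$. Together with Lemma~\ref{lem:perc}, this gives, for
percolation in $G_r$,
\[
\A^{\loc}_r(2k)\ge\E_R\,\Perc_q(v\leftrightarrow R_r),\qquad
\A^{\glob}_r\le\E_R\,\Perc_q(v\leftrightarrow R_r\cup\partial G_r).
\]
If the second event occurs and the first does not, then the open cluster of $v$
has more than $r$ nodes and avoids $R$. This has probability at most $(1-p)^r$.

(b) Consider the Potts model on a tree with coupling $\beta$. Put $h=e^\beta-1$
and $t=h/(h+k)$. Suppose that a node is not fixed, and that its children have
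magnetizations $m_1,\dots,m_d$ in their own subtrees. Then its magnetization in
its subtree is
\begin{equation}\label{eq:tree}
m=\frac{L-1}{L+k-1},\qquad L=\prod_{i=1}^d\Big(1+\frac{hm_i}{1+h(1-m_i)/k}\Big).
\end{equation}
The strength is $x=1/(k+1)$. For the global bound take $\beta=x/6$, so that
$x/6\le h\le1$, and fix only the boundary. If all $m_i\ge1/2$, each factor
in~\eqref{eq:tree} is at least $1+2h/5\ge1+x/15\ge e^{x/16}$. So $L\ge k+1$ and
$m\ge1/2$. Induction from the boundary and Theorem~\ref{thm:potts} give
$\A^{\glob}_r\ge1/2$.

For the local bound take $\beta=6\ell x\le1$. Then $t\le2\beta/k$, and since
$d\le17(k+1)\log(k+1)$ we have $dt\le204\,\ell\log(k+1)/k\le1/4$.
By~\eqref{eq:tree}, a single child gives magnetization $tm_i$. Two disjoint groups
of children that separately give $m'$ and $m''$ together give
\[
\frac{m'+m''+(k-2)m'm''}{1+(k-1)m'm''}\le m'+m''+km'm''.
\]
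Hence $1+km\le\prod_i(1+ktm_i)$. The revealed sets in different subtrees are
independent. So $\bar m_r=\M^{\rm free}_{\beta,r}$ satisfies $\bar m_0=p$ and
\[
\bar m_{r+1}\le p+\frac{(1+kt\bar m_r)^d-1}{k}.
\]
If $\bar m_r\le2p$, the last term is at most $(e^{kp/2}-1)/k\le p$. Thus
$\bar m_r\le2p$ for all $r$, and Corollary~\ref{cor:freewired} completes the proof.
\end{proof}

\section{Two clusters in polynomial time}

In this section $k=2$. We write the labels as $\pm1$ and put
$\tau_e=\sigma_u\sigma_w$ for $e=(u,w)$. Parallel edges can be merged into one
binary channel, and edges with $Z_e=1$ carry no information. So we assume that $G$
is simple and that $0<Z_e<1$.

We summarize $64$ looks at $e$ by one number. Let $Q_\pm$ be their joint law given
$\tau_e=\pm1$, and let $y$ be their observed value. Put
\[
X_e=\frac1{\kappa}\cdot\frac{Q_+(y)-Q_-(y)}{Q_+(y)+Q_-(y)},\qquad
\kappa=\frac12\sum_{y'}\frac{(Q_+(y')-Q_-(y'))^2}{Q_+(y')+Q_-(y')}.
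\]
Then $\E[X_e\mid\tau_e]=\tau_e$, and the two conditional variances sum to
$2/\kappa-2$. Also
$\kappa\ge\frac12\sum(\sqrt{Q_+}-\sqrt{Q_-})^2=1-Z_e^{64}$. Therefore
\begin{equation}\label{eq:var}
\Var(X_e\mid\tau_e)\le\frac2{Z_e^{-64}-1}.
\end{equation}

\begin{theorem}\label{thm:poly}
For all $p,\epsilon>0$ there is $D=D(p,\epsilon)$ with the following property. For
every finite graph with binary channels and every node $v$, there is a multilinear
polynomial $H$ of degree at most $D$, with coefficients depending on
$(R,\sigma_R)$, such that
\[
\E\big(H(X)-\sigma_v\big)^2\le1-\E_R\,\A_G(v\mid R)+\epsilon.
\]
Here $\A_G$ is the accuracy with one look. Given the conditional variances of the
$X_e$, such a polynomial can be found and evaluated in $|V|^{O(D)}$ arithmetic
operations.
\end{theorem}

The proof uses an auxiliary model in which few edges are observed, but each
observed edge is reliable. There, a bounded number of edges suffices to estimate
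$\sigma_v$. The auxiliary data need not be obtainable from the real data. Still,
each auxiliary estimator can be converted into a polynomial in $X$ whose error is
no larger.

Put $q_e=1-Z_e^2$, $t_e=\max(q_e,1/2)$ and $\rho_e=q_e/t_e$. In the auxiliary
model, each edge is \emph{present} with probability $\rho_e$, independently of
everything else. A present edge shows a sign with mean $\lambda_e\tau_e$, where
$\lambda_e\in(0,1)$ is defined by $\sqrt{1-\lambda_e^2}=(1-t_e)/(1+t_e)$. The left
side is the Bhattacharyya coefficient of the sign. So
Proposition~\ref{prop:lower} and~\eqref{eq:fortuin} assign percolation parameter
$t_e$ to a present edge.

\begin{lemma}\label{lem:transfer}
Let $g$ be a function of the auxiliary edge data. Let $H$ be the multilinear
polynomial with $H(\tau)=\E[g\mid\text{the edge inputs are }\tau]$ for all
$\tau\in\{\pm1\}^E$. Then for every $\sigma$,
\[
\E\big[(H(X)-\sigma_v)^2\mid\sigma\big]\le\E\big[(g-\sigma_v)^2\mid\sigma\big].
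\]
\end{lemma}
\begin{proof}
Consider a single edge and drop the subscript. Put $o=q/(1-q)=Z^{-2}-1$. If
$q\le1/2$, then $\rho\lambda^2/(1-\lambda^2)=16q\le16o$. If $q>1/2$, the same
quantity equals $4o(1+o)$. In both cases it is at most $((1+o)^{32}-1)/2$.
By~\eqref{eq:var},
\[
\Var(X\mid\tau)\le\frac{1-\lambda^2}{\rho\lambda^2}.
\]
Suppose that $g=b_0+b_1y$ when the edge is present and shows the sign $y$. Then
$H$ is affine with slope $\rho\lambda b_1$. Given $\tau$, the variables $H(X)$ and
$g$ have the same mean, and
\[
\Var(H(X)\mid\tau)\le\rho b_1^2(1-\lambda^2)\le\Var(g\mid\tau).
\]
So the linear map $g\mapsto H(X)$ fixes constants, and it is a contraction between
the two $L^2$ spaces for each value of $\tau$. For many edges the map is the
tensor product of these maps. Given $\sigma$ the edges are independent, so the
tensor product is again a contraction. Apply it to $g-\sigma_v$.
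\end{proof}

Declare each present edge \emph{open} with probability $t_e$, independently. The
open edges then form percolation with parameters $q_e$.

\begin{lemma}\label{lem:small}
There are $D=D(p,\epsilon)$ and a rule that chooses, from the set of present
edges, a subset $K$ of size at most $D$ such that
\[
\Pr[v\text{ is joined to }R\text{ by open edges of }K]\ge
\E_R\,\Perc_q(v\leftrightarrow R)-\epsilon.
\]
\end{lemma}
\begin{proof}
Choose $r\ge1$ with $(1-p)^r\le\epsilon/2$. Then choose $n>r$ with
$\Pr[\mathrm{Binomial}(n-r,1/2)<r]\le\epsilon/2$. Each node selects its first $n$
present edges in a fixed order, or all of them if it has fewer. Starting from $v$,
follow the edges selected by the current node, in all possible ways, for $r$
steps. Let $K$ be the set of edges traversed. Then $|K|\le D:=rn^r$. Let
$\mathcal K$ be the cluster of $v$ in the open edges of $K$. Call a node
\emph{heavy} if it meets at least $n$ edges of $K$.

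Suppose that an open self-avoiding path joins $v$ to $R$, but $\mathcal K$ avoids
$R$. Consider the first edge of the path that is not in $K$. Either at least $r$
edges precede it, or its initial node is heavy. So $|\mathcal K|\ge r$, or
$\mathcal K$ contains a heavy node.

The event that $|\mathcal K|\ge r$ and $\mathcal K$ avoids $R$ has probability at
most $(1-p)^r$. For the remaining case, condition on the present edges and explore
$\mathcal K$ one node at a time, testing the edges of $K$ from the current node to
undiscovered nodes. Consider the moment when the first heavy node is about to be
processed. If fewer than $r$ nodes have been discovered, this node has at least
$n-r$ untested edges to distinct undiscovered nodes. Each is open with probability
at least $1/2$. So the probability that $\mathcal K$ contains a heavy node and has
fewer than $r$ nodes is at most $\epsilon/2$.
\end{proof}

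\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In the auxiliary model, let $g$ be the posterior mean of $\sigma_v$ given
$(R,\sigma_R)$, the set of present edges, and the signs on $K$. Apply
Proposition~\ref{prop:lower} and~\eqref{eq:fortuin} to the graph $(V,K)$, and then
Lemmas~\ref{lem:small} and~\ref{lem:perc}. This gives
\[
\E(g-\sigma_v)^2\le1-\E_R\,\Perc_q(v\leftrightarrow R)+\epsilon
\le1-\E_R\,\A_G(v\mid R)+\epsilon.
\]
Fix $(R,\sigma_R)$ and let $H$ be the polynomial of Lemma~\ref{lem:transfer}. Its
error is no larger. For each set of present edges, $g$ depends on at most $D$
signs. So $H$ is an average of multilinear polynomials in at most $D$ variables
each, and its degree is at most $D$.

To find a polynomial that is at least as good, minimize the mean squared error,
conditional on $(R,\sigma_R)$, over all multilinear polynomials of degree at most
$D$. This is a least squares problem with at most $(|E|+1)^D$ unknowns. Each entry
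of its normal equations is an average, over the labels of at most $4D+1$ nodes, of
a product of known first and second moments.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB} E.~Abbe and E.~Boix. An information-percolation bound for spin
synchronization on general graphs. arXiv:1806.03227.

\bibitem{AMMSS} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly and N.~Srivastava.
Group synchronization on grids. \emph{Math. Stat. Learn.} 1, 2018.

\bibitem{BMNN} J.~Banks, C.~Moore, J.~Neeman and P.~Netrapalli.
Information-theoretic thresholds for community detection in sparse networks.
\emph{COLT}, 2016.

\bibitem{BD} V.~Beffara and H.~Duminil-Copin. The self-dual point of the
two-dimensional random-cluster model is critical for $q\ge1$. \emph{Probab. Theory
Related Fields} 153, 2012.

\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic
analysis of the stochastic block model for modular networks and its algorithmic
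applications. \emph{Phys. Rev. E} 84, 2011.

\bibitem{EM} A.~El Alaoui and A.~Montanari. On the computational tractability of
statistical estimation on amenable graphs. arXiv:1904.03313.

\bibitem{Gin} J.~Ginibre. General formulation of Griffiths' inequalities.
\emph{Comm. Math. Phys.} 16, 1970.

\bibitem{Gri} G.~Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem{GP} Y.~Gu and Y.~Polyanskiy. Non-linear log-Sobolev inequalities for the
Potts semigroup and applications to reconstruction problems. \emph{Comm. Math.
Phys.} 404, 2023.

\bibitem{HSS} J.~H\c{a}z{\l}a, A.~Samorodnitsky and O.~Sberlo. On codes decoding a
constant fraction of errors on the BSC. \emph{STOC}, 2021.

\bibitem{JM} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined
by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.

\bibitem{KMS} V.~Kanade, E.~Mossel and T.~Schramm. Global and local information in
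clustering labeled block models. arXiv:1404.6325.

\bibitem{MMP} A.~Messager, S.~Miracle-Sol\'e and C.~Pfister. Correlation
inequalities and uniqueness of the equilibrium state for the plane rotator
ferromagnetic model. \emph{Comm. Math. Phys.} 58, 1978.

\bibitem{Nis} H.~Nishimori. Exact mapping of a spin glass with correlated disorder
to the pure Ising model. arXiv:2602.22657.

\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy. Strong data processing constant is
achieved by binary inputs. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem{PWBM} A.~Perry, A.~Wein, A.~Bandeira and A.~Moitra. Optimality and
sub-optimality of PCA for spiked random matrices and synchronization.
arXiv:1609.05573.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation
method to reconstruction problems on graphs. arXiv:1806.04195.

\bibitem{Sharp} A sharp Bhattacharyya entropy inequality for binary linear codes.
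Preprint, arXiv:2612.21208.

\bibitem{Sly} A.~Sly. Reconstruction for the Potts model. \emph{Ann. Probab.} 39,
2011.

\bibitem{YP} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like graphs:
uniqueness of solutions to cavity equations. arXiv:2211.15242.

\end{thebibliography}

\appendix
\section{Known Inequalities}\label{app}

The two lemmas below come from the cited literature. We include proofs in the forms
that we use.

\subsection{Proof of Lemma~\ref{lem:perc}}

Let $T\sim\nu$ and $\bar W(y)=\sum_a\nu_aW(y\mid a)$. Summing over unordered pairs
of distinct inputs in the support of $\nu$,
\[
\E\Var(g(T)\mid Y)=\sum_{\{a,a'\}}\nu_a\nu_{a'}(g(a)-g(a'))^2
\sum_y\frac{W(y\mid a)W(y\mid a')}{\bar W(y)}.
\]
By Cauchy--Schwarz the inner sum is at least $Z^2$. Hence
$\Gamma_W(\nu,g)\le(1-Z^2)\Var g(T)$. The right side is $\Gamma$ for the channel
that reveals $T$ with probability $1-Z^2$ and otherwise outputs nothing. Use
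Lemma~\ref{lem:replace} to put such a channel on every edge. The posterior of
$\sigma_v$ is then a point mass if revealed edges join $v$ to $S$, and is uniform
otherwise. \qed

\subsection{Proof of Lemma~\ref{lem:ginibre}}

Embed $\C$ in the torus of angles $(\vartheta_u)_{u\notin S}$ by
$\vartheta_u=2\pi c_u/k$. Each character of $\C$ is the restriction of
$e^{\mathrm i\,n\cdot\vartheta}$ for an integer vector $n$. A measure on $\C$ of
the stated form is the weak limit, as $J\to\infty$, of the corresponding measure on
the torus with the ferromagnetic term $J\sum_u\cos(k\vartheta_u)$ added. So it
suffices to work on the torus.

Take two copies $\vartheta,\vartheta'$ and substitute $\vartheta=\phi-\phi'$ and
$\vartheta'=\phi+\phi'$. This map preserves the uniform measure. For any $n$ and
any real $\omega$,
\begin{align*}
\cos(n\cdot\vartheta)+\cos(n\cdot\vartheta'+\omega)
&=2\cos(n\cdot\phi+\tfrac\omega2)\cos(n\cdot\phi'+\tfrac\omega2),\\
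\cos(n\cdot\vartheta)-\cos(n\cdot\vartheta'+\omega)
&=2\sin(n\cdot\phi+\tfrac\omega2)\sin(n\cdot\phi'+\tfrac\omega2).
\end{align*}
Any product of such sums and differences has the form $\Psi(\phi)\Psi(\phi')$ with
$\Psi$ real, so its integral is nonnegative.

For (a), give $\vartheta$ the ferromagnetic weight and $\vartheta'$ the weight with
phases $\alpha_i$. Up to positive normalization,
$\av{\re\chi}-\av{\re(e^{\mathrm i\omega}\chi)}_\alpha$ is the integral of one
difference times the exponential of a nonnegative combination of sums. Expanding
the exponential shows that it is nonnegative. Now maximize over $\omega$. For (b),
give both copies the ferromagnetic weight. Twice the covariance is the expectation
of a product of two differences, and the same expansion applies. \qed

\end{document}
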